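\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cl}[1]{\mathcal{#1}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}
\title{A Storage-Computation-Communication Dichotomy for Polynomial Map Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded MapReduce on $K$ nodes, storing each file $r$ times reduces the communication load to $L^*(r)=\frac1r(1-\frac rK)$. If intermediate values are computed one at a time, this requires computation load $r(1-\frac{r-1}{K})$. We ask when this price can be avoided. The map functions are given by a black-box polynomial, homogeneous of degree $e$ in a public parameter and of degree $d$ in the file. Nodes evaluate it at linear combinations fixed in advance, the computation load counts evaluations, and the numbers of files and parameters may be large. For bilinear maps, such as matrix multiplication, and $r\ge2$, the least computation load attaining $L^*(r)$ is exactly $1+L^*(r)$. We also find the entire tradeoff for bilinear maps under linear shuffling. For $d\ge2$, no scheme improves on the corner points of the D3C scheme, even with nonlinear shuffling. When $r/K\to0$, the communication load can vanish at bounded computation load if and only if $d=1$, and the least such computation load is $e$.
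\end{abstract}

\section{Introduction}
In a MapReduce system \cite{MapReduce}, $K$ nodes share $N$ files, and Node $k$ is responsible for an output of the form
\begin{equation}\label{eq:dec}
h_k\big(g_k(w_1),\ldots,g_k(w_N)\big).
\end{equation}
The nodes first apply the map functions $g_k$ to the files they store. They then shuffle the resulting intermediate values (IVAs), and finally apply the reduce functions $h_k$.

The coded distributed computing (CDC) scheme of Li \emph{et al.} \cite{Li} maps every file at $r$ nodes and multicasts sums of $r$ IVAs. This divides the communication load by $r$. Ezzeldin \emph{et al.} \cite{Ezzeldin} and Yan, Yang, and Wigger \cite{D3C} separated the storage space $r$ from the computation load $c$, which counts only the IVAs that are actually computed. At its corner points, the distributed computing and coded communication (D3C) scheme of \cite{D3C} has communication load
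\begin{equation}\label{eq:d3c}
L=\frac{(1-r/K)^2}{c-r/K},
\end{equation}
and \cite{SCC} proves that D3C is optimal in that model. For $r\ll K$, an $r$-fold saving in communication thus costs about $r$ times the computation.

That model charges separately for every IVA in a sum. Yet a sender needs only the sum that it transmits, and a receiver needs only the sum that it cancels. Suppose that $g_k(w)=f(x_k,w)$ with $f$ bilinear. Let $w_{\cl S}$ be a file stored at the nodes in $\cl S$, and let $x_{\cl S}=\sum_{i\in\cl S}x_i$. Then
\begin{multline}\label{eq:key}
\sum_k f(x_k,w_{\cl J\setminus\{k\}})=f\Big(x_{\cl J},\sum_k w_{\cl J\setminus\{k\}}\Big)\\
-\sum_k f(x_{\cl J\setminus\{k\}},w_{\cl J\setminus\{k\}}),
\end{multline}
where $k$ ranges over any subset of $\cl J$. The left side has the form of a CDC signal. Each subtracted term is attached to a single file and is reused in all signals involving that file. A whole sum therefore costs about one evaluation of $f$.

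We determine how far this idea goes for polynomial maps. For bilinear maps, the extra computation needed for the full CDC gain \emph{decreases} like $1/r$, and we find the exact tradeoff under linear shuffling. For maps of degree at least two in the file, we show that \eqref{eq:d3c} remains a lower bound under all coded evaluations fixed in advance. The converse in \cite{SCC} counts the nodes that compute each IVA, so it applies to neither case.

Evaluation at coded inputs is a standard tool against stragglers \cite{Lee,Lagrange}. In \cite{Unified} it is combined with coded shuffling for matrix multiplication, but each node still multiplies every stored row by every input vector. Linear reduce functions \cite{Compressed} and linear dependence among IVAs \cite{Horii} have been used to shorten the signals. Here the reduce functions are arbitrary and the IVAs may be independent.

Several ingredients are classical. Multiplying sums and subtracting reusable corrections goes back to Winograd \cite{Winograd} and to Pan's aggregation \cite{Pan}. Lemma~\ref{lem:ideal} rests on a form of the Brockett--Dobkin result \cite{BD} that thin matrix products cost about one multiplication per output, and its indexing resembles blind interference alignment \cite{BIA}. Interpolation along a line is as in \cite{BF}. The converses use reduced polynomial bases \cite{Forney,Kailath} and a slope filtration of Harder--Narasimhan type \cite{HN}.

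\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$. The field $\F$ is finite, and entropies are in units of $\log|\F|$. For a vector space $U$, $U[\tau]$ denotes the polynomials in $\tau$ with coefficients in $U$. For a tuple $z$, $z_{-k}$ is $z$ with its $k$-th entry deleted.

\section{System Model}
There are $K\ge3$ nodes, $N$ files $w_n\in\F^F$, and $KT$ parameters $x_{k,t}\in\F^F$, $k\in[K]$, $t\in[T]$. The parameters are known to all nodes. A \emph{kernel of type $(e,d)$}, where $e,d\ge1$, is a polynomial $f(x,w)$ on $\F^F\times\F^F$ that is homogeneous of degree $e$ in $x$ and of degree $d$ in $w$. We assume $|\F|>\max\{K,e\}$. The map functions are $g_k(w)=(f(x_{k,t},w))_{t\in[T]}$, so Node $k$ needs the IVAs
\[
\cl V_k=\{f(x_{k,t},w_n):t\in[T],\,n\in[N]\}.
\]
If $f$ is the inner product, the IVAs are the entries of a matrix product.

\subsubsection{\textbf{Map Phase}}
Node $k$ stores a set of files $\cl M_k$ and evaluates $f$ on a list $\cl C_k$ of \emph{queries} $(x,w)$. Here $x$ is a linear combination of the parameters and $w$ is a linear combination of the files in $\cl M_k$. The coefficients are fixed in advance. The answers form a vector $Y_k$.

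\subsubsection{\textbf{Shuffle Phase}}
Node $k$ multicasts $X_k=\varphi_k(Y_k)\in\F^{l_k}$. We write $X=(X_1,\ldots,X_K)$. The shuffle is \emph{linear} if all the $\varphi_k$ are linear.

\subsubsection{\textbf{Reduce Phase}}
Node $k$ recovers $\cl V_k$ from $(X,Y_k)$ and computes \eqref{eq:dec}. Recovery must succeed for every $F$, all files and parameters, and every kernel of the given type.

\begin{definition}[Loads]
Let $C=\sum_k|\cl C_k|$ and $D=\sum_kl_k$. The storage space, computation load, and communication load are
\[
r=\frac{\sum_k|\cl M_k|}{N},\qquad c=\frac{C}{NKT},\qquad L=\frac{D}{NKT}.
\]
\end{definition}

\begin{definition}
A triple $(r,c,L)$ is achievable if, for every $\epsilon>0$, some scheme with some $N$ and $T$ has loads at most $r+\epsilon$, $c+\epsilon$, and $L+\epsilon$. The least achievable $L$ is denoted by $L^*_{e,d}(r,c)$, and by $L^{\rm lin}_{e,d}(r,c)$ if only linear shuffles are allowed.
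\end{definition}

We consider $r\in[1,K)$ and $c\ge1$. Schemes can be repeated over groups of files and of parameters, so the achievable set is convex. For integers $r\in[K]$, put
\[
L^*(r)=\frac1r\Big(1-\frac rK\Big),\qquad b(r)=(r-1)\Big(1-\frac rK\Big),
\]
and extend both functions by linear interpolation.

\begin{remark}\label{rem:d3c}
Allowing only the queries $(x_{k,t},w_n)$ gives the model of \cite{D3C,SCC}. In particular, by \cite[Theorem~1]{D3C}, the load \eqref{eq:d3c} is achievable for every type whenever
\begin{equation}\label{eq:g}
c=\frac rK+\Big(1-\frac rK\Big)g
\end{equation}
with $g\in\{1,\ldots,\lfloor r\rfloor\}$.
\end{remark}

\begin{remark}
As in \cite{D3C}, encoding and decoding are not charged. Our schemes apply verbatim to vector-valued kernels, such as products of matrix blocks, for which linear combinations are much cheaper than evaluations. The lower bounds concern black-box use of $f$. If the nodes can compute features in which $f$ becomes bilinear, they may use the bilinear schemes instead.
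\end{remark}

\section{Main Results}
\begin{theorem}[Bilinear kernels]\label{thm:bil}
(a) If $c\ge1+L^*(r)$, then $L^*_{1,1}(r,c)=L^*(r)$. If $r\ge2$ and $c<1+L^*(r)$, then $L^*_{1,1}(r,c)>L^*(r)$.

(b) Under linear shuffling, for all $r$ and $c$,
\[
L^{\rm lin}_{1,1}(r,c)=\max\Big\{L^*(r),\;1-\frac rK-s(r,c)\Big\},
\]
where $s(r,c)$ is the smallest of the numbers
\begin{equation}\label{eq:lines}
(K-2)(c-1),\qquad \frac{b(r)}{2g}+\frac{(g-1)(c-1)}2,
\end{equation}
with $g$ ranging over $[K-2]$.
\end{theorem}

\begin{theorem}[Kernels nonlinear in the file]\label{thm:non}
For $d\ge2$ and every $e$,
\begin{equation}\label{eq:non}
L^*_{e,d}(r,c)\ge\frac{(1-r/K)^2}{c-r/K}.
\end{equation}
Equality holds at \eqref{eq:g} for $g=1,\ldots,\lfloor r\rfloor$. If $e=1$ and $r$ is an integer, it also holds for $g=1+j/a$ with integers $0\le j<r$ and $1\le a\le K-r$.
\end{theorem}

For long files, the bound \eqref{eq:non} does not depend on the form of the storage or of the queries.

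\begin{corollary}\label{cor:storage}
Let $d\ge2$, and fix $N$, $T$, $|\cl C_k|$, and $l_k$. Let the nodes store arbitrary functions of the files, of total length at most $rNF$. Let each node's queries, encoder, and decoder depend arbitrarily on its storage and on the parameters. If such a scheme exists for arbitrarily large $F$, then $L\ge(1-r/K)^2/(c-r/K)$.
\end{corollary}

\begin{theorem}[Kernels linear in the file]\label{thm:lin}
Let $d=1$. For every integer $r$ and every $T$, there is a scheme with storage space $r$ and
\begin{equation}\label{eq:basic}
c\le\frac{2r}K+e(r+1)L^*(r),\qquad L=eL^*(r).
\end{equation}
Conversely, every achievable triple satisfies
\begin{equation}\label{eq:thr}
c\ge e\Big(1-\frac rK-2\sqrt{(c+1)L}\Big).
\end{equation}
\end{theorem}

Taking $r=\lfloor\sqrt K\rfloor$ in \eqref{eq:basic} and using \eqref{eq:non} and \eqref{eq:thr} gives the following classification.

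\begin{corollary}
Among sequences of achievable triples with $r/K\to0$ and $L\to0$, the least possible value of $\liminf c$ is $e$ if $d=1$, and $\infty$ if $d\ge2$.
\end{corollary}

\begin{example}
Let $K=100$ and $r=10$. Uncoded shuffling has load $0.9$, while $L^*(r)=0.09$. D3C reaches $0.09$ with $c=9.1$, and for $d\ge2$ no smaller $c$ suffices. For matrix multiplication, $c=1.09$ is necessary and sufficient. Even with $T=1$, \eqref{eq:basic} gives $c\le1.19$. Halving the uncoded load takes $c=1.9$ with D3C, and $c<1.027$ by Theorem~\ref{thm:bil}(b).
\end{example}

\section{Aggregated Computing and Coded Communication Schemes}
All shuffles in this section are linear. An IVA in $\cl V_k$ is \emph{missing} if Node $k$ does not store its file. Each node computes its other IVAs directly, which contributes $r/K$ to $c$.

\subsection{The Basic Scheme}
We prove \eqref{eq:basic}. Each $t\in[T]$ is treated separately, so we drop this index. Fix a set $\cl Z$ of $e$ nonzero field elements. For $\cl S\subseteq[K]$ and $z\in\cl Z^{\cl S}$, put $x(z)=\sum_{i\in\cl S}z_ix_i$. There is one file $w_{\cl S,j,z}$ for each $r$-set $\cl S$, each $j\in\cl S$, and each $z\in\cl Z^{\cl S}$. Thus $N=r\binom Kre^r$.

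1) \emph{Map phase:} Every node in $\cl S$ stores $w_{\cl S,j,z}$ and computes its \emph{correction} $f(x(z),w_{\cl S,j,z})$.

A \emph{round} consists of an $(r+1)$-set $\cl J$, a sender $j\in\cl J$, and a tuple $z\in\cl Z^{\cl J}$. For $k\in\cl J\setminus\{j\}$, put
\[
u_k=w_{\cl J\setminus\{k\},j,z_{-k}},\quad \delta_k=f(x(z),u_k)-f(x(z_{-k}),u_k).
\]
Node $i\in\cl J$ stores all $u_k$ with $k\in\cl J\setminus\{i,j\}$. It evaluates $f$ once, at $x(z)$ and the sum of these files. Since $d=1$, subtracting their corrections gives $\sum_{k\in\cl J\setminus\{i,j\}}\delta_k$.

2) \emph{Shuffle phase:} In each round, the sender multicasts its sum $\sum_{k\ne j}\delta_k$.

3) \emph{Reduce phase:} Node $k\ne j$ subtracts its own sum and obtains $\delta_k$. Fix a file $w=w_{\cl S,j,z}$ with $k\notin\cl S$, and let $P(\tau)=f(x(z)+\tau x_k,w)$. From the rounds with $\cl J=\cl S\cup\{k\}$, Node $k$ knows $P(\tau)-P(0)$ at the $e+1$ points of $\cl Z\cup\{0\}$. Interpolation gives the coefficient of $\tau^e$, which is $f(x_k,w)$.

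4) \emph{Analysis:} There are $(r+1)\binom K{r+1}e^{r+1}=eL^*(r)NK$ rounds. Each uses one transmitted symbol and at most $r+1$ evaluations. The corrections cost $rN$ evaluations. This proves \eqref{eq:basic}.

For $e=1$ and $\cl Z=\{1\}$, the signals are those of CDC, computed through \eqref{eq:key}, and $c\le1+\frac1r+\frac{r-1}K\le2$.

\subsection{Optimal Schemes for Bilinear Kernels}
In an \emph{ideal scheme}, $T=1$, the IVAs are arbitrary field elements, and one evaluation gives a node any linear combination of the IVAs of its stored files.

\begin{lemma}\label{lem:ideal}
The triple $(r,c,L)$ of an ideal scheme is achievable for bilinear kernels. Linearity of the shuffle is preserved.
\end{lemma}
\begin{IEEEproof}
Take $T^{K-1}$ groups of files $(w_n^y)_n$, $y\in[T]^{K-1}$, each stored as in the ideal scheme. For each $z\in[T]^K$, run the ideal scheme with $f(x_{k,z_k},w_n^{z_{-k}})$ as the IVA of Node $k$ and file $n$. Every IVA occurs in exactly one run.

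In run $z$, a given ideal evaluation asks for $\sum_kf(x_{k,z_k},u_k^{z_{-k}})$, where $u_k^y$ is a fixed combination of the node's files in group $y$. With $x(z)=\sum_ix_{i,z_i}$, this equals
\[
f\Big(x(z),\sum_ku_k^{z_{-k}}\Big)-\sum_kf\big(x(z)-x_{k,z_k},u_k^{z_{-k}}\big).
\]
The $k$-th subtracted term depends only on $z_{-k}$. Hence $T^K+KT^{K-1}$ evaluations serve all $T^K$ runs, and the computation load is at most $c(1+K/T)$. Let $T\to\infty$.
\end{IEEEproof}

We now give an ideal scheme for integers $2\le r\le g\le K-1$. It publishes a few parity checks, after which IVAs available at $r$ nodes are in effect available at $g$ nodes.

A round has one sender and $g$ receivers. For each receiver $k$, label the other $g$ participants by $\mathbb Z_g$. For $i=1,\ldots,g-1$, let $v_i^k$ be a missing IVA of Node $k$ whose file is stored exactly at the nodes labelled $i,\ldots,i+r-1$. The node labelled $p\in\{r,\ldots,g-1\}$ has access to the $r$ entries $v^k_{p-r+1},\ldots,v^k_p$ of $v^k=(v_i^k)_i$. Each other labelled node has access to $r-1$ entries.

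Fix a Reed--Solomon code of length $g-1$ and dimension $r-1$. The node labelled $p\ge r$ computes and multicasts the value on $v^k$ of a parity check supported exactly on $\{p-r+1,\ldots,p\}$. These $g-r$ checks are independent, so they form a syndrome of $v^k$. The syndrome and any $r-1$ entries determine $v^k$ linearly. At every participant other than $k$, therefore, $v^k$ is a linear function of accessible IVAs plus a linear function of the syndrome.

Let $\bar v^k$ consist of the first $r-1$ entries of $v^k$. With $r-1$ evaluations, the sender computes $\sum_k\bar v^k$ up to a function of the syndromes, and multicasts the result. With $r-1$ evaluations, receiver $k$ likewise computes $\sum_{k'\ne k}\bar v^{k'}$. It obtains $\bar v^k$ and then $v^k$.

A round delivers $g(g-1)$ IVAs. It transmits $g(g-r)+r-1=(g-1)(g-r+1)$ symbols and uses $g(g-r)+(g+1)(r-1)=g(g-1)+r-1$ evaluations. Run one round for every choice of participants and labellings. By symmetry, every pair of a node and an $r$-set not containing it is used the same number $\eta$ of times. Placing $\eta$ files on each $r$-set, we deliver each missing IVA once. Lemma~\ref{lem:ideal} then gives
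\begin{equation}\label{eq:points}
c=1+\frac{b(r)}{g(g-1)},\qquad 1-\frac rK-L=\frac{b(r)}g.
\end{equation}

At the points for $g$ and $g+1$, the saving $1-r/K-L$ equals the second expression in \eqref{eq:lines}. At $g=K-1$, and at the uncoded point $(c,L)=(1,1-r/K)$, it equals the first. At $g=r$ we have $(c,L)=(1+L^*(r),L^*(r))$. For storage $1$ or $K$ we have $b=0$, and the uncoded scheme serves for every $g$.

For fractional $r$ and $\lfloor r\rfloor\le g\le K-1$, share between the storage values $i\in\{\lfloor r\rfloor,\lceil r\rceil\}$, using $\max\{g,i\}$ in place of $g$. The equalities with \eqref{eq:lines} are linear in $(r,b,c,L)$, so they persist. The point $g=\lfloor r\rfloor$ has $L=L^*(r)$ and $c\le1+L^*(r)$. Convexity now gives all achievability claims of Theorem~\ref{thm:bil}.

\subsection{Fractional Gains for $e=1$}
Integer $g$ in Theorem~\ref{thm:non} is covered by Remark~\ref{rem:d3c}. Let $e=1$ and $p=a+j$. A round has a sender, $p$ receivers, and $p$ files $w_i$. Receivers and files are labelled by $\mathbb Z_p$, and we fix distinct $\tau_i\in\F$, $i\in\mathbb Z_p$. Each of the receivers $i,\ldots,i+a-1$ wants one missing IVA of $w_i$. This file is stored at the sender, the other $j$ receivers, and $r-1-j$ further nodes.

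Let $y_i(\tau)$ be the polynomial of degree less than $a$ whose value at $\tau_k$ is the parameter wanted by receiver $k$, for these $a$ receivers. Then $P_i(\tau)=f(y_i(\tau),w_i)$ also has degree less than $a$. The sender finds all $P_i$ with $pa$ evaluations and multicasts the $a$ polynomials $\sum_i\tau_i^qP_i(\tau)$, $0\le q<a$. Receiver $k$ evaluates $P_i(\tau_k)$ for its $j$ stored files and solves a Vandermonde system for the other $a$ values.

The round delivers $pa$ IVAs with $a^2$ symbols and $p^2$ evaluations. With $T=\binom{K-r-1}{a-1}$, the missing IVAs of a file split into one $a$-tuple for each $a$-set of nodes not storing it. Symmetrizing as before gives \eqref{eq:d3c} and \eqref{eq:g} with $g=p/a$.

\section{Converse for Bilinear Kernels}
In all converses, we fix linearly independent parameters and linearly independent files, and let the kernel vary. In this section the IVAs then form an arbitrary $KT\times N$ matrix. Let $Z_k$ consist of its columns for the files in $\cl M_k$, so that $Y_k$ is a linear function of $Z_k$. Let $\cl S_n$ be the set of nodes storing $w_n$, and let $i_n=|\cl S_n|\ge1$.

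\subsection{Linear Shuffles}
We use the following fact \cite{Forney}, \cite[Sec.~6.3]{Kailath}. An $\F[\tau]$-submodule $\cl R\subseteq U[\tau]$ of finite codimension has a \emph{reduced basis}. It has $\dim U$ elements, whose degrees sum to $\codim\cl R$. Every element of $\cl R$ of degree at most $i$ is an $\F[\tau]$-combination of the basis elements of degree at most $i$.

The next lemma assigns integer ``multicast gains'' $\ell_a$ to an arbitrary linear shuffle.

\begin{lemma}\label{lem:int}
Let $W=\bigoplus_{k\in[K]}W_k$, with projections $\pi_k$. Let $A,B_1,\ldots,B_K$ be subspaces of $W$ such that, for all $j,k$,
\begin{gather*}
\pi_jB_k\subseteq B_k,\qquad \pi_kB_k=0,\\
W_k\subseteq A+B_k,\qquad A=\textstyle\sum_k(A\cap B_k).
\end{gather*}
Put $y=\dim A$. Then $\dim W\le(K-1)y$, and there are positive integers $\ell_1,\ldots,\ell_y$ with sum $\dim W$ such that
\begin{equation}\label{eq:int}
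\sum_k\big(\dim B_k-\dim(A\cap B_k)\big)\ge\sum_a(\ell_a^2-1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $A=\bigoplus_kA_k$ with $A_k\subseteq A\cap B_k$. Put $G_k=B_k\oplus W_k$ and $R_k=A\cap G_k$. The map $\pi_k:R_k\to W_k$ is onto and has null space $A\cap B_k$. Hence
\begin{equation}\label{eq:R}
\dim R_k=\dim W_k+\dim(A\cap B_k),
\end{equation}
and the left side of \eqref{eq:int} is $\sum_k(\dim G_k-\dim R_k)$. Also $W=\sum_{j\ne k}\pi_jA_k$, which gives $\dim W\le(K-1)y$.

Choose distinct $\tau_1,\ldots,\tau_K\in\F$. Map $\mu\in A[\tau]$ to $\sum_j\pi_j\mu(\tau_j)\in W$. This map is onto by interpolation. Its null space $\cl R$ is a submodule with no nonzero constant. Let $\ell_1,\ldots,\ell_y$ be the degrees of a reduced basis of $\cl R$. They are positive and sum to $\dim W$.

The same map sends $R_k[\tau]$ into $G_k$. So $\cl R_k=\cl R\cap R_k[\tau]$ has a reduced basis of $\dim R_k$ elements, whose degrees are positive and sum to at most $\dim G_k$. Let $\nu_k(i)$ count those of degree at most $i$. Then
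\begin{equation}\label{eq:tail}
\dim G_k-\dim R_k\ge\sum_{i\ge1}\big(\dim R_k-\nu_k(i)\big).
\end{equation}

Fix $i$. Let the columns of $M(\tau)$ be the $\rho$ basis elements of $\cl R$ of degree at most $i$, in coordinates adapted to $\bigoplus A_k$. The $\nu_k(i)$ basis elements of $\cl R_k$ of degree at most $i$ are the columns of $M(\tau)Q_k(\tau)$ for a polynomial matrix $Q_k$.

The columns of $Q_k(\tau_k)$ are independent. Otherwise some nontrivial constant combination of these basis elements would equal $(\tau-\tau_k)\mu$ with $\mu\in\cl R$. Then $\mu\in R_k[\tau]$, so $\mu\in\cl R_k$, contradicting the uniqueness of expansions in a basis.

Every $\mu\in\cl R_k$ has $\pi_k\mu(\tau_k)=0$, so $\mu(\tau_k)\in A\cap B_k$. Thus $M(\tau_k)$ maps a space of dimension $\nu_k(i)$ into $A\cap B_k$. Choose a $\rho\times\rho$ submatrix $M'$ of $M$ with $\det M'\ne0$, and let $\rho_k$ of its rows belong to $A_k$. The nullity of $M'(\tau_k)$ is at least
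\[
\nu_k(i)-\big(\dim(A\cap B_k)-\dim A_k\big)-\rho_k,
\]
and $\det M'$ vanishes at $\tau_k$ to at least this order. Since $\deg\det M'\le\sum_{\ell_a\le i}\ell_a$ and $\sum_k\rho_k=\rho$, \eqref{eq:R} gives
\begin{align*}
\sum_k\big(\dim R_k-\nu_k(i)\big)&\ge\dim W+y-\sum_{\ell_a\le i}(\ell_a+1)\\
&=\sum_{\ell_a>i}(\ell_a+1).
\end{align*}
Summing over $i\ge1$ and using \eqref{eq:tail} proves \eqref{eq:int}.
\end{IEEEproof}

Consider a scheme with a linear shuffle. By repeating it and storing unused files, we may assume that its storage space is arbitrarily close to $r$. By continuity, we treat it as equal to $r$.

Let $\cl P_0$ be the space of matrices supported on the missing IVAs. Its dimension is $m=T\sum_n(K-i_n)$. Let $\cl K=\cl P_0\cap\ker X$ and $s=\dim\cl K$, so that $s\ge m-D$. Let $\Pi_k$ keep the rows of Node $k$, and put $V=\bigoplus_k\Pi_k\cl K$.

We apply Lemma~\ref{lem:int} to the dual space $W=V^*$, with $W_k=(\Pi_k\cl K)^*$. Let $A$ be spanned by the transmitted symbols and $B_k$ by the entries of $Z_k$, all restricted to $V$. The two conditions on $\pi_jB_k$ hold because $B_k$ is spanned by single entries and $V\subseteq\cl P_0$. The other two express decodability and local encoding. Since $A$ is the annihilator of $\cl K$, we have $\dim W=s+y$. Thus
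\begin{equation}\label{eq:s}
s=\sum_a(\ell_a-1)\le(K-2)y.
\end{equation}

\emph{Storage.} The $k$-th term on the left of \eqref{eq:int} is $\dim Z_k(\cl K)$. As $X_k$ is a linear function of $Z_k$ that vanishes on $\cl K$, this term is at most $\dim Z_k(\cl P_0)-\dim X_k(\cl P_0)$. The sum over $k$ is therefore at most $T\sum_ni_n(K-i_n)-(m-s)$. Subtracting $s$ from both sides and using the concavity of $b$,
\[
\sum_a\ell_a(\ell_a-1)\le T\sum_n(i_n-1)(K-i_n)\le NKT\,b(r).
\]
For integers $\ell$ and $g$ we have $(\ell-g)(\ell-g-1)\ge0$, that is, $\ell(\ell-1)\ge2g(\ell-1)-g(g-1)$. Hence
\begin{equation}\label{eq:b}
2gs\le NKT\,b(r)+g(g-1)y.
\end{equation}

\emph{Computation.} Let $\cl K'$ be the null space of $X$ on all matrices. On $\cl K'$, $X_k$ vanishes and $Y_k$ determines $\cl V_k$. So $|\cl C_k|\ge\rank X_k+\dim\Pi_k\cl K'$, and
\[
C\ge NKT-\dim\cl K'+\sum_k\dim\Pi_k\cl K'.
\]
The last two terms together equal the rank of $X$ on $\bigoplus_k\Pi_k\cl K'\supseteq V$. Therefore $y\le C-NKT$.

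Substituting this and $s\ge m-D$ into \eqref{eq:s} and \eqref{eq:b} gives $1-r/K-L\le s(r,c)$. With the bound $L\ge L^*(r)$ below, this proves Theorem~\ref{thm:bil}(b).

\subsection{Arbitrary Shuffles}
We follow the induction of \cite{Li} and keep track of its slack. This shows that near-optimal signals reveal almost nothing about any single $\cl V_k$.

Let the IVAs be independent and uniform. Let $O_k$ be the non-missing part of $\cl V_k$, and $O=(O_k)_k$. For $\cl A\subsetneq[K]$, let $G_{\cl A}=(O,(Z_j,\cl V_j)_{j\in\cl A})$ and define
\begin{align*}
\delta(\cl A)&=H(X|G_{\cl A})-T\sum_{n:\cl S_n\cap\cl A=\emptyset}\frac{K-|\cl A|-i_n}{i_n},\\
\Delta(\cl A)&=\sum_{k\notin\cl A}I(X;Z_k|G_{\cl A})-H(X|G_{\cl A}).
\end{align*}
Fix $j\notin\cl A$. Using $I(X;Z_k|G_{\cl A})\ge H(X_k|G_{\cl A})$ for $k\ne j$,
\begin{equation}\label{eq:Delta}
\Delta(\cl A)\ge I(X_{-j};Z_j|G_{\cl A})\ge0.
\end{equation}
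For $k\notin\cl A$, decodability shows that $H(X|G_{\cl A})-H(X|G_{\cl A\cup\{k\}})$ equals $I(X;Z_k|G_{\cl A})$ plus $T$ times the number of files stored nowhere in $\cl A\cup\{k\}$. Summing over $k$ gives, for $|\cl A|\le K-2$,
\begin{equation}\label{eq:rec}
(K-|\cl A|-1)\delta(\cl A)=\Delta(\cl A)+\sum_{k\notin\cl A}\delta(\cl A\cup\{k\}).
\end{equation}
Since $\delta(\cl A)\ge0$ for $|\cl A|=K-1$, all $\delta(\cl A)$ are nonnegative. In particular,
\begin{equation}\label{eq:Li}
L\ge\frac{H(X|O)}{NKT}=\frac{\delta(\emptyset)}{NKT}+\frac1N\sum_nL^*(i_n).
\end{equation}
As $L^*$ is convex and decreasing, this recovers $L\ge L^*(r)$.

Now let $r\ge2$. Take a sequence of schemes with storage space at most $r+o(1)$ and communication load at most $L^*(r)+o(1)$. Call a quantity \emph{small} if it is $o(NKT)$. The line through the graph of $L^*$ at $\lfloor r\rfloor$ and $\lfloor r\rfloor+1$ lies below $L^*$, and strictly below at $1$. By \eqref{eq:Li}, both $\delta(\emptyset)$ and $TN_1$ are small, where $N_1$ counts the files stored only once. By \eqref{eq:rec}, every $\Delta(\cl A)$ with $|\cl A|\le K-2$ is small.

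For distinct $j,k\notin\cl A$, let $\cl V_{k,j}$ be the part of $\cl V_k$ contained in $Z_j$. Given $(G_{\cl A},\cl V_{k,j})$, the variables $\cl V_k$ and $G_{\cl A\cup\{j\}}$ are independent. Hence, for any random variable $\Gamma$,
\begin{multline}\label{eq:peel}
I(\Gamma;\cl V_k|G_{\cl A})\le I(\Gamma;\cl V_{k,j}|G_{\cl A})\\
+I(\Gamma;\cl V_k|G_{\cl A\cup\{j\}}).
\end{multline}

First take $\Gamma=X_i$ with $i\notin\cl A\cup\{k\}$, and add all $j\ne i,k$ to $\cl A$ in turn. Each first term on the right is small by \eqref{eq:Delta}. The final remainder is at most $H(\cl V_k|G_{[K]\setminus\{i,k\}})\le TN_1$. So $I(X_i;\cl V_k|G_{\cl A})$ is small.

Next take $\Gamma=X$, start from $\cl A=\emptyset$, and add all $j\ne k$. Each first term is at most $I(X_j;\cl V_k|G_{\cl A})+I(X_{-j};Z_j|G_{\cl A})$, which is small. The final remainder is zero. So $I(X;\cl V_k|O)$ is small.

Finally, $|\cl C_k|\ge H(Y_k)\ge H(X_k)+H(\cl V_k|X)$, and $H(\cl V_k|X)\ge H(O_k|X)+H(\cl V_k|X,O)$. Summing over $k$,
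\begin{align*}
C&\ge H(X,O)+\sum_kH(\cl V_k|X,O)\\
&=NKT+H(X|O)-\sum_kI(X;\cl V_k|O).
\end{align*}
By \eqref{eq:Li}, $c\ge1+L^*(r)-o(1)$. This proves Theorem~\ref{thm:bil}(a).

\section{Converses for Kernels of Higher Degree}
Shuffles are arbitrary in this section. We may assume that $\F$ is as large as we wish. Indeed, a kernel over an extension of degree $u$ is a $u$-tuple of kernels over $\F$, and running the scheme on each of them preserves the queries and the loads.

Let $E_k$ be the span of $\cl M_k$, and put
\[
\Omega_k=\{(x_{k,t},w_n):t\in[T],\,w_n\notin E_k\},\quad m=\sum_k|\Omega_k|.
\]
Then $m\ge NKT(1-r/K)$. In the space $\cl P$ of kernels of type $(e,d)$, let $I_k$ consist of those vanishing on $\cl C_k$, and $J_k$ of those vanishing on $\cl C_k\cup\Omega_k$. For a space $S$ of kernels, $S|_k$ denotes the space of their restrictions to $\Omega_k$.

\subsection{Two Lemmas}
A function $\Phi$ on subspaces is \emph{submodular} if $\Phi(S)+\Phi(S')\ge\Phi(S+S')+\Phi(S\cap S')$. Let $f$ be uniform on $\cl P$, and define
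\[
\Phi(S)=H(X\,|\,f+S),
\]
where $f+S$ is the coset of $f$.

\begin{lemma}\label{lem:ent}
The function $\Phi$ is nondecreasing and submodular, with $\Phi(0)=0$ and $\Phi\le D$. For every subspace $S$,
\begin{gather}
\Phi(S\cap I_k)-\Phi(S\cap J_k)=\dim(S\cap I_k)|_k,\label{eq:decode}\\
\sum_k\big(\Phi(S+I_k)-\Phi(I_k)\big)\ge\Phi(S).\label{eq:encode}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Monotonicity and the two bounds are immediate. We have $\Phi(S)=H(X,f+S)-\codim S$. The cosets modulo $S$ and $S'$ jointly determine the coset modulo $S\cap S'$, and each determines the coset modulo $S+S'$. Submodularity thus follows from that of entropy.

The coset modulo $S\cap I_k$ determines $Y_k$. Together with $X$, it determines $f$ on $\Omega_k$, and hence the coset modulo $S\cap J_k$. The left side of \eqref{eq:decode} is the mutual information between $X$ and the finer coset, given the coarser one. It therefore equals $\dim(S\cap I_k)-\dim(S\cap J_k)$, which is the right side.

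The $k$-th term of \eqref{eq:encode} is $I(X;Y_k|f+S+I_k)$. It is at least $H(X_k|f+S+I_k)\ge H(X_k|f+S)$, and these entropies sum to at least $\Phi(S)$.
\end{IEEEproof}

\begin{lemma}\label{lem:slope}
Let $\Psi$ be a nondecreasing submodular function on the subspaces of an $m$-dimensional space $\cl H$, with $m\ge1$ and $\Psi(0)=0$. Suppose that subspaces $\cl H_1,\ldots,\cl H_K$ satisfy
\begin{equation}\label{eq:hyp}
\sum_k\big(\Psi(U+\cl H_k)-\Psi(\cl H_k)\big)\ge\dim U+\Psi(U)
\end{equation}
for every subspace $U$. Then
\[
\sum_k\codim\cl H_k\ge m+\frac{m^2}{\Psi(\cl H)}.
\]
\end{lemma}
\begin{IEEEproof}
Start from $U_0=0$. Until $\cl H$ is reached, choose $U_i\supsetneq U_{i-1}$ to minimize the slope
\[
\sigma_i=\frac{\Psi(U_i)-\Psi(U_{i-1})}{m_i},\quad m_i=\dim U_i-\dim U_{i-1}.
\]
Minimality gives $\sigma_1\le\sigma_2\le\cdots$. The left side of \eqref{eq:hyp} is at most $K\Psi(U)$, so $\sigma_1>0$.

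Put $a_{k,i}=\Psi(U_i+\cl H_k)-\Psi(U_{i-1}+\cl H_k)$ and $U'=U_i\cap(U_{i-1}+\cl H_k)$. Since $U'\supseteq U_{i-1}$, submodularity and the minimality of $\sigma_i$ give
\begin{align*}
a_{k,i}&\le\Psi(U_i)-\Psi(U')\le\sigma_i(\dim U_i-\dim U')\\
&=\sigma_i\big(\dim(U_i+\cl H_k)-\dim(U_{i-1}+\cl H_k)\big).
\end{align*}
Thus $\codim\cl H_k\ge\sum_ia_{k,i}/\sigma_i$. By \eqref{eq:hyp} with $U=U_i$, the partial sums of the sequence $(\sum_ka_{k,i})_i$ dominate those of $((1+\sigma_i)m_i)_i$. The weights $1/\sigma_i$ are positive and nonincreasing. Summation by parts and the Cauchy--Schwarz inequality yield
\[
\sum_k\codim\cl H_k\ge m+\sum_i\frac{m_i}{\sigma_i}\ge m+\frac{m^2}{\sum_i\sigma_im_i}.
\]
The last denominator is $\Psi(\cl H)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:non} and Corollary~\ref{cor:storage}}
We test the scheme on kernels $\lambda(w)h(x,w)$, where $\lambda$ is a linear form and $h$ lies in the space $\cl P'$ of kernels of type $(e,d-1)$. One linear condition on $h$ makes a query vanish for every $\lambda$. Because $d-1\ge1$, the evaluations at the $NKT$ points $(x_{k,t},w_n)$ are independent on $\cl P'$. This is the only use of $d\ge2$.

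Choose a form $\lambda_0$ that vanishes at no file. For each $k$, choose a form $\lambda_k$ that vanishes on $E_k$ and at no file outside $E_k$.

If $h\in\cl P'$ vanishes on all queries, then no node can distinguish $\lambda_0h$ from zero. So $h$ vanishes at all $NKT$ points. The queries therefore span at least $NKT$ independent functionals on $\cl P'$. Choose $NKT-m$ queries that are independent together with the $m$ evaluations on $\bigcup_k\Omega_k$. There is then an $m$-dimensional space $\cl H\subseteq\cl P'$ on which the chosen queries vanish and restriction to $\bigcup_k\Omega_k$ is injective. Let $\cl H_k$ consist of the elements of $\cl H$ vanishing on $\cl C_k\cup\Omega_k$. Counting conditions,
\begin{equation}\label{eq:count}
\sum_k\codim\cl H_k\le C-(NKT-m)+m.
\end{equation}

For $U\subseteq\cl H$, define $S(U)=\sum_{k\in[K]}\lambda_kU$ and $\Psi(U)=\Phi(S(U))$. We have $S(U+U')=S(U)+S(U')$ and $S(U\cap U')\subseteq S(U)\cap S(U')$. So $\Psi$ is nondecreasing and submodular.

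To verify \eqref{eq:hyp}, write $S=S(U)$ and note that $S(\cl H_k)\subseteq J_k\subseteq I_k$. Applying submodularity twice, and then \eqref{eq:decode} to $S+J_k$,
\begin{align*}
&\Psi(U+\cl H_k)-\Psi(\cl H_k)\ge\Phi(S+J_k)-\Phi(J_k)\\
&\quad\ge\Phi(S+I_k)-\Phi(I_k)+\Phi\big((S+J_k)\cap I_k\big)-\Phi(J_k)\\
&\quad\ge\Phi(S+I_k)-\Phi(I_k)+\dim U|_k.
\end{align*}
The last step uses $\lambda_kU\subseteq S\cap I_k$ and the fact that $\lambda_k$ has no zero on $\Omega_k$. Since $\sum_k\dim U|_k\ge\dim U$, \eqref{eq:encode} gives \eqref{eq:hyp}.

Lemma~\ref{lem:slope} and \eqref{eq:count} now give $D(C-NKT+m)\ge m^2$. With $\theta=1-m/(NKT)\le r/K$, this reads
\[
L\ge\frac{(1-\theta)^2}{c-\theta}.
\]
For $c\ge1$, the right side is nonincreasing in $\theta\in[0,1)$. This proves \eqref{eq:non}.

For Corollary~\ref{cor:storage}, let $E_k$ instead be the span of the second arguments of the queries of Node $k$. Once the files and parameters are fixed, the proof above applies unchanged, and only $\theta$ must be bounded. Fix independent parameters, draw the files uniformly, and let $\cl N_k=\{n:w_n\in E_k\}$. All files are determined by the storage of Node $k$, the set $\cl N_k$, at most $C$ coefficients for each $n\in\cl N_k$, and the files outside $\cl N_k$. Comparing entropies and summing over $k$,
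\[
F\sum_k\mathbb E|\cl N_k|\le rNF+KN(1+C).
\]
As $F\to\infty$, the files are linearly independent with probability tending to one. Hence some independent choice of files has $\theta\le r/K+o(1)$, and the corollary follows.

\subsection{Proof of the Converse in Theorem~\ref{thm:lin}}
Let $d=1$. Let $a_{k,t}(x)$ and $b_n(w)$ be linear forms dual to the parameters and to the files. Let $\cl H$ be the $m$-dimensional span of the products $a_{k,t}b_n$ with $w_n\notin\cl M_k$. Let $\cl C_k'$ consist of the queries of Node $k$ that involve a parameter of another node. All of $\cl H$ vanishes on the remaining queries of Node $k$.

Put $\beta=\sum_{j,t}\beta_{j,t}a_{j,t}$ and $\alpha=\sum_{j,t}\tau_j\beta_{j,t}a_{j,t}$. Over a large field, we can choose the constants $\beta_{j,t}\ne0$ and $\tau_j$ so that every $p=(x,w)\in\cl C_k'$ satisfies
\[
\beta(x)\ne0,\qquad \tau_p:=\alpha(x)/\beta(x)\ne\tau_k,
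\]
since each condition excludes only the zeros of a nonzero polynomial in these constants.

For $U\subseteq\cl H$, now define $S(U)=\sum_{i=0}^{e-1}\alpha^i\beta^{e-1-i}U$ and $\Psi(U)=\Phi(S(U))$. Fix $\epsilon>0$, and let $U$ maximize $\epsilon\dim U-\Psi(U)$. Comparison with $\cl H$ gives $\dim U\ge m-D/\epsilon$.

Let $U_k$ consist of the elements of $U$ vanishing on $\cl C_k\cup\Omega_k$. Then $S(U_k)\subseteq S(U)\cap J_k$. By \eqref{eq:decode}, monotonicity, and comparison of $U$ with $U_k$,
\begin{align}
\dim(S(U)\cap I_k)|_k&\le\Psi(U)-\Psi(U_k)\notag\\
&\le\epsilon(|\cl C_k|+|\Omega_k|).\label{eq:up}
\end{align}

To bound the same dimension from below, consider the module of all $h\in U[\tau]$ such that $h(\tau_p)$ vanishes at $p$ for every $p\in\cl C_k'$. Its codimension is at most $|\cl C_k|$. So at most $|\cl C_k|/e$ elements of a reduced basis have degree $e$ or more. The module contains $\prod_p(\tau-\tau_p)U$, so the values of the basis elements at $\tau_k$ span $U$.

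A basis element $h=\sum_{i<e}h_i\tau^i$ yields the kernel $\sum_i\alpha^i\beta^{e-1-i}h_i\in S(U)\cap I_k$. On $\Omega_k$, this kernel equals $\beta^{e-1}h(\tau_k)$. Therefore
\[
\dim(S(U)\cap I_k)|_k\ge\dim U|_k-|\cl C_k|/e.
\]
Combining this with \eqref{eq:up} and summing over $k$ gives
\[
m-C/e\le D/\epsilon+\epsilon(C+m).
\]
Optimizing $\epsilon$ and dividing by $NKT$ proves \eqref{eq:thr}.

\section{Conclusion}
When computation is measured in non-adaptive evaluations of a polynomial kernel, the cost of coded shuffling is governed by the degree in the file. Bilinear kernels obtain the full CDC gain with computation load $1+L^*(r)$. Kernels of degree two or more in the file obey the D3C law \eqref{eq:d3c} as a lower bound. It remains open whether nonlinear shuffles improve on Theorem~\ref{thm:bil}(b), what the exact tradeoff is for the other types where our bounds do not meet, and whether adaptive evaluations help.

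\begin{thebibliography}{99}
\bibitem{MapReduce} J. Dean and S. Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' in \emph{Proc. USENIX OSDI}, 2004.
\bibitem{Li} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~109--128, 2018.
\bibitem{Ezzeldin} Y. H. Ezzeldin, M. Karmoose, and C. Fragouli, ``Communication vs distributed computation: An alternative trade-off curve,'' in \emph{Proc. IEEE ITW}, 2017, pp.~279--283.
\bibitem{D3C} Q. Yan, S. Yang, and M. Wigger, ``A storage-computation-communication tradeoff for distributed computing,'' arXiv:1805.10462, 2018.
\bibitem{SCC} Q. Yan, S. Yang, and M. Wigger, ``Storage, computation, and communication: A fundamental tradeoff in distributed computing,'' arXiv:1806.07565, 2018.
\bibitem{Lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp.~1514--1529, 2018.
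\bibitem{Lagrange} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{Unified} S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, ``A unified coding framework for distributed computing with straggling servers,'' arXiv:1609.01690, 2016.
\bibitem{Compressed} S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, ``Compressed coded distributed computing,'' arXiv:1805.01993, 2018.
\bibitem{Horii} S. Horii, ``Improved computation-communication trade-off for coded distributed computing using linear dependence of intermediate values,'' arXiv:2005.06118, 2020.
\bibitem{Winograd} S. Winograd, ``A new algorithm for inner product,'' \emph{IEEE Trans. Comput.}, vol.~C-17, no.~7, pp.~693--694, 1968.
\bibitem{Pan} V. Y. Pan, ``Matrix multiplication, trilinear decompositions, APA algorithms, and summation,'' arXiv:1412.1145, 2014.
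\bibitem{BD} R. W. Brockett and D. Dobkin, ``On the number of multiplications required for matrix multiplication,'' \emph{SIAM J. Comput.}, vol.~5, no.~4, pp.~624--628, 1976.
\bibitem{BIA} T. Gou, C. Wang, and S. A. Jafar, ``Aiming perfectly in the dark: Blind interference alignment through staggered antenna switching,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~6, 2011.
\bibitem{BF} D. Beaver and J. Feigenbaum, ``Hiding instances in multioracle queries,'' in \emph{Proc. STACS}, 1990.
\bibitem{Forney} G. D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, no.~3, pp.~493--520, 1975.
\bibitem{Kailath} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{HN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \emph{Math. Ann.}, vol.~212, pp.~215--248, 1975.
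\end{thebibliography}
\end{document}
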